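# Polynomial-Time Learning of Geodesic Halfspaces in Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A geodesic halfspace of a graph is a vertex set such that both it and its complement are closed under shortest paths. Finding a halfspace consistent with a labeled sample is NP-hard, and it has been open whether a polynomial-time learner can match the known mistake bounds of the Halving algorithm. We settle this question. Our main result is a polynomial-time algorithm that covers the halfspaces of any $n$-vertex graph by $n^3$ Boolean cubes of dimension at most $\omega-2$, where $\omega$ is the clique number. It applies the 2-SAT cell decomposition, developed for monophonic halfspaces, to a formula that is only a relaxation. The cover yields a polynomial-time online learner making at most $\omega+3\log_2 n$ mistakes, which is worst-case optimal up to a constant factor, as well as efficient realizable and agnostic PAC learners. Under the randomized Exponential Time Hypothesis, the clique number cannot be replaced by any function of the VC-dimension.

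## 1 Introduction

This paper is about learning a two-class labeling of the vertices of a known graph when both classes are convex. A vertex set is *geodesically convex* if it contains every shortest path between two of its vertices. It is a *geodesic halfspace* if its complement is convex too. These sets are a graph counterpart of linear classifiers. They have been studied in supervised learning (Seiffarth et al., 2023), active learning (Thiessen and Gärtner, 2021), online learning (Thiessen and Gärtner, 2022), and self-directed learning (Sokolov et al., 2025).

The main obstacle is computational. Let $\mathrm{vc}(G)$ be the VC-dimension of the halfspaces of an $n$-vertex graph $G$, and let $h(G)$ be the order of its largest clique minor. The Halving algorithm makes $O(\mathrm{vc}(G)\log n)$ mistakes, and hence $O(h(G)\log n)$ mistakes. However, it takes a vote among the consistent halfspaces, and deciding whether even one exists is NP-hard (Artigas et al., 2011; Seiffarth et al., 2023). Sokolov et al. (2025, Section 3) leave open whether such bounds are achievable in polynomial time. Their own polynomial-time learner makes at most $3(h(G)+1)^4\ln n$ mistakes, and it must choose the order of the vertices itself. They also point out the gap between $h(G)$ and the clique number, which appears in their lower bound.

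We answer the question for both bounds. The bound $O(h(G)\log n)$ is achievable in polynomial time, even against an adversarial order. Moreover, the clique number can replace $h(G)$, and the product can be replaced by a sum. The bound $O(\mathrm{vc}(G)\log n)$ is not achievable unless the randomized Exponential Time Hypothesis (ETH) fails.

### 1.1 Contributions

Write $\omega$ for the clique number of $G$ and $\mathcal H(G)$ for its set of geodesic halfspaces. Logarithms are in base 2. None of our algorithms needs to know $\omega$.

**A cube cover of geodesic halfspaces** (Sections 3 and 4). In polynomial time we compute at most $n^3$ cubes of dimension at most $\omega-2$ whose union contains $\mathcal H(G)$, see Theorem 4. A cube is obtained from one vertex set by independently flipping some disjoint sets, called cells. The cubes may contain sets that are not halfspaces, which is how the NP-hardness is avoided.

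**Efficient learning algorithms** (Sections 5 and 6). We obtain polynomial-time improper PAC learners with $O\big((\omega+\log(n/\delta))/\varepsilon\big)$ samples in the realizable case and $O\big((\omega+\log(n/\delta))/\varepsilon^2\big)$ samples in the agnostic case, see Theorem 8. Our online learner makes at most $\omega+3\log n$ mistakes and our self-directed learner at most $\omega+\log n$, see Theorem 9. That theorem also covers labelings that are not convex.

**A computational lower bound** (Section 7). Under randomized ETH, polynomial-time learners cannot make do with $o(\omega)$ mistakes or samples, even on graphs with $\mathrm{vc}(G)\le3$ and $\omega=\Theta(n)$, see Theorem 12.

### 1.2 Discussion and related work

Our starting point is the work of Bressan, Chepoi, Esposito, and Thiessen (2025) on *monophonic* halfspaces, which are defined by induced paths. They fix a cut edge, propagate the forced labels, and describe the remaining choices by a 2-SAT formula. They then group equivalent variables into cells and learn cell by cell. The underlying separation algorithms are due to Chepoi (2024), Bressan et al. (2024), and Elaroussi et al. (2024). Nair (2026) adapted the formula to geodesic convexity and proved it exact for weakly bridged graphs, pseudo-modular graphs, and matroid basis graphs. Our clauses are of the same kind as Nair's.

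In arbitrary graphs, no efficiently computable formula of this kind can be exact unless P = NP. We therefore branch on vertices and use the number of cells as a potential. The new ingredient is Proposition 5: the two branches together have at most $\omega-3$ more cells than their parent.

Polynomial-time online learning with near-optimal bounds was known for restricted families. These include $K_{2,k}$-minor-free graphs for constant $k$ (Thiessen and Gärtner, 2022) and, through enumeration, planar and bipartite graphs (Glantz and Meyerhenke, 2017). For realizable PAC learning in general graphs, one can apply the oracle-efficient learner of Daskalakis and Golowich (2024) to pairs of disjoint convex sets. This gives a sample bound polynomial in the Radon number. Both the Radon number and $h(G)$ can be much larger than $\omega+\log n$. Subdividing each edge of a complete graph twice gives a triangle-free graph in which both are at least $\sqrt n$.

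Our results concern unweighted graphs and two classes. The proofs use unit edge lengths in an essential way.

## 2 Preliminaries

**Graphs.** Throughout, $G=(V,E)$ is a connected, unweighted simple graph with $n\ge2$ vertices and $m$ edges, so $\omega\ge2$. Adjacency is written $u\sim v$ and distance $d(u,v)$. The *interval* between $u$ and $w$ is
$$I(u,w)=\{v: d(u,v)+d(v,w)=d(u,w)\}.$$

**Geodesic convexity.** The two *sides* of a set $S\subseteq V$ are $S$ and $V\setminus S$. We say that $S$ *respects* a triple $(u,v,w)$ if, whenever $u$ and $w$ are on the same side, $v$ is on that side too. Thus $S$ is a halfspace exactly when it respects every triple with $v\in I(u,w)$. A set $S$ *separates* a pair $(A,B)$ if $A\subseteq S$ and $B\cap S=\varnothing$. For $a\sim b$, let $\mathcal H(ab)$ be the set of halfspaces separating $(\{a\},\{b\})$.

**Cubes.** Let $S_0\subseteq V$, and let $C_1,\dots,C_k\subseteq V$ be nonempty and pairwise disjoint. The *cube* with base $S_0$ and cells $C_1,\dots,C_k$ is
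$$\Big\{S_0\,\triangle\,\bigcup_{i\in J}C_i \;:\; J\subseteq\{1,\dots,k\}\Big\}.$$
It has *dimension* $k$ and $2^k$ members. We store it by its base and cells.

**Learning models.** We identify a set with its indicator function. The learner receives $G$, and running time is measured in $n$ and the number of examples. In *online* learning an adversary presents vertices one at a time, and the learner predicts each label before seeing it. In *self-directed* learning the learner adaptively chooses the order in which it predicts the $n$ labels. A problem is *realizable* if the labels come from a halfspace. A PAC learner may output any subset of $V$.

## 3 A 2-SAT relaxation of halfspace separation

This section defines the relaxation and its cells, and collects the inference rules used later.

### 3.1 The closure

Let $A,B\subseteq V$ be nonempty and disjoint. A *solution* of $(A,B)$ is a set that separates $(A,B)$ and respects all triples $(u,v,w)$ such that
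$$v\in I(u,w)\qquad\text{and}\qquad\{u,v,w\}\cap(A\cup B)\ne\varnothing .$$
Each such triple has at most two vertices whose side is not prescribed. The solutions are therefore the satisfying assignments of a 2-SAT formula with $O(n^3)$ clauses. In particular, we can search in polynomial time for a solution with prescribed values on any given vertices (Aspvall et al., 1979).

Two properties follow from the definition. Every halfspace separating $(A,B)$ is a solution. Also, enlarging $A$ or $B$ can only remove solutions.

Call $(A,B)$ *closed* if it has a solution, $A$ is the set of vertices lying in all solutions, and $B$ is the set of vertices lying in none. The procedure $\mathrm{Closure}(A,B)$ repeats the following step until the pair stops changing. If there is no solution, it fails. Otherwise it replaces $A$ by the intersection of all solutions and $B$ by the complement of their union.

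**Lemma 1.** *$\mathrm{Closure}(A,B)$ runs in polynomial time. If it fails, no halfspace separates $(A,B)$. Otherwise it returns a closed pair $(A',B')$ with $A\subseteq A'$ and $B\subseteq B'$, and every halfspace separating $(A,B)$ separates $(A',B')$.*

*Proof.* Each step takes $O(n)$ calls to 2-SAT, and each step but the last enlarges $A\cup B$. A halfspace separating the current pair is one of its solutions, so it separates the next pair. ∎

### 3.2 Cells

Let $(A,B)$ be closed, with *residue* $R=V\setminus(A\cup B)$. Write $u\equiv v$ if $u$ and $v$ are on the same side of every solution, or on opposite sides of every solution. This is an equivalence relation, and $A\cup B$ is one of its classes. The other classes partition $R$, and we call them the *cells* of $(A,B)$. One of our cells corresponds to a cell together with its twin in Bressan et al. (2025). Let $k(A,B)$ be the number of cells.

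**Lemma 2.** *Given a closed pair $(A,B)$, one can compute in polynomial time a cube $Q(A,B)$ of dimension $k(A,B)$ that contains all its solutions.*

*Proof.* Compute the cells with $O(n^2)$ calls to 2-SAT, and take any solution $S_0$ as the base. Every solution agrees with $S_0$ on $A\cup B$. On each cell it agrees with $S_0$ either everywhere or nowhere. ∎

**Lemma 3.** *Let $(A,B)$ be closed, let $\alpha\in A$ and $\beta,\beta'\in B$, and let $u,v\in V$.*

1. *If $v\in I(u,\alpha)\cap I(u,\beta)$, then $u$ and $v$ are on the same side of every solution. Hence $u\equiv v$, and if one of them lies in $A$ (respectively, $B$), so does the other.*
2. *If $v\in I(u,\beta)$ and $u\in I(v,\beta')$, then $u\equiv v$.*
3. *If $\alpha,\beta\in I(u,v)$, then $u\equiv v$.*
4. *The sets $A$ and $B$ are convex. If $\alpha\in I(u,\beta)$ then $u\in A$, and if $\beta\in I(u,\alpha)$ then $u\in B$.*
5. *Suppose $\alpha\sim\beta$. If $d(u,\alpha)<d(u,\beta)$ then $u\in A$, and if $d(u,\beta)<d(u,\alpha)$ then $u\in B$. In particular, each vertex of $R$ is equidistant from $\alpha$ and $\beta$.*

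*Proof.* Let $S$ be a solution. All triples used below meet $A\cup B$, so $S$ respects them.

(1) If $u\in S$, the triple $(u,v,\alpha)$ gives $v\in S$. If $u\notin S$, the triple $(u,v,\beta)$ gives $v\notin S$.

(2) The triples $(u,v,\beta)$ and $(v,u,\beta')$ show that $u\notin S$ if and only if $v\notin S$.

(3) If $u$ and $v$ were on the same side of $S$, then $\alpha$ and $\beta$ would both be on that side, which is impossible.

(4) A vertex in the interval between two vertices of $A$ lies in every solution, and thus in $A$. If $\alpha\in I(u,\beta)$, then $u\notin S$ would force $\alpha\notin S$, so again $u\in A$. The claims about $B$ are symmetric.

(5) If $d(u,\alpha)<d(u,\beta)$ then $\alpha\in I(u,\beta)$, and (4) applies. The other case is symmetric. ∎

## 4 The structure of geodesic halfspaces

We now prove the structural result behind all our learning algorithms.

**Theorem 4 (Cube cover of geodesic halfspaces).** *Given $G$ and adjacent vertices $a,b$, one can compute in polynomial time at most $n-1$ cubes of dimension at most $\omega-2$ whose union contains $\mathcal H(ab)$. Consequently, one can compute in polynomial time at most $n^3$ such cubes whose union contains $\mathcal H(G)$.*

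The algorithm branches until few cells remain. The threshold $t$ is chosen in Section 4.2.

> **Algorithm 1: $\mathrm{Cover}_t(A,B)$**
>
> **Input:** a closed pair $(A,B)$ and an integer $t\ge0$
>
> **Output:** cubes whose union contains every halfspace separating $(A,B)$
>
> 1. If $k(A,B)\le t$, output $Q(A,B)$ and return.
> 2. Choose any $x\in V\setminus(A\cup B)$.
> 3. Run $\mathrm{Closure}(A\cup\{x\},B)$ and $\mathrm{Closure}(A,B\cup\{x\})$.
> 4. Call $\mathrm{Cover}_t$ on the result of each run that did not fail.

Correctness follows from Lemmas 1 and 2. The next proposition controls the size of the recursion.

**Proposition 5 (Branching inequality).** *Let $(A,B)$ be a closed pair with $k$ cells, and suppose that $a\sim b$ for some $a\in A$ and $b\in B$. Let $x\notin A\cup B$, and suppose that both closures*
$$P_1=\mathrm{Closure}(A\cup\{x\},B),\qquad P_0=\mathrm{Closure}(A,B\cup\{x\})$$
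*succeed. If they have $k_1$ and $k_0$ cells, respectively, then*
$$k_0+k_1\le k+\omega-3 .$$

To prove it, we merge the cells of the two branches into blocks and find a clique that meets every block.

### 4.1 Blocks and stars

Write $P_i=(A_i,B_i)$. Let $R_i$ be its residue and $\equiv_i$ its equivalence relation. Set
$$A^*=A_0\cap A_1,\qquad B^*=B_0\cap B_1,\qquad X=A_1\cap B_0 .$$
These sets are pairwise disjoint and contain $a$, $b$, and $x$, respectively.

Let $\approx$ be the smallest equivalence relation containing $\equiv_0$ and $\equiv_1$. The $\approx$-class of $a$ contains $A_0\cup B_0\cup A_1\cup B_1$. We call the other $\approx$-classes *blocks*, and we call their vertices *loose*. Every loose vertex lies in $R_0\cap R_1$.

In this subsection we use only that $P_0$ and $P_1$ are closed, that $a\in A^*$ and $b\in B^*$ are adjacent, and that $X\neq\varnothing$. These assumptions have a symmetry. Replacing $P_1$ by $(B_0,A_0)$ and $P_0$ by $(B_1,A_1)$ exchanges $A^*$ with $B^*$ and $a$ with $b$, and it preserves $X$ and the blocks.

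Applying Lemma 3(5) to the edge $ab$ in both pairs gives
$$d(v,a)<d(v,b)\ \Rightarrow\ v\in A^*,\qquad d(v,b)<d(v,a)\ \Rightarrow\ v\in B^*. \tag{1}$$
Hence loose vertices and vertices of $X$ are equidistant from $a$ and $b$.

A *star* $(p;q_1,\dots,q_j)$ consists of a vertex $p\in X$ and $j\ge0$ loose neighbors of $p$ that lie in distinct blocks. Stars exist because $X\ne\varnothing$. **Fix a star with $j$ maximum and, subject to this, with $d(p,b)$ minimum.** Since $d(p,a)=d(p,b)$, this choice respects the symmetry.

**Lemma 6.** *There are $\alpha\in A^*$ and $\beta\in B^*$, each adjacent to all of $p,q_1,\dots,q_j$. Moreover, $j\le\omega-2$.*

*Proof.* We first show that
$$d(q_i,c)=d(p,c)\qquad\text{for all } i \text{ and all } c\in B^*. \tag{2}$$
If $d(q_i,c)<d(p,c)$, then $q_i\in I(p,c)$. Since $p,c\in B_0$, Lemma 3(4) gives $q_i\in B_0$. If $d(p,c)<d(q_i,c)$, then $p\in I(q_i,c)$. Since $p\in A_1$ and $c\in B_1$, Lemma 3(4) gives $q_i\in A_1$. Both conclusions are impossible because $q_i$ is loose.

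Let $\beta$ be a vertex of $I(p,b)\cap B^*$ closest to $p$. This set is nonempty, as it contains $b$. Let $u\in\{p,q_1,\dots,q_j\}$. By (2), $I(u,b)\cap B^*=I(p,b)\cap B^*$, and $\beta$ is also a vertex of this set closest to $u$. Note that $\beta\neq u$.

Let $\hat u$ be the neighbor of $\beta$ on a shortest path from $u$ to $\beta$. Then $\hat u\in I(u,b)$, and $\hat u\notin B^*$ by the choice of $\beta$. By (1), $d(\hat u,a)\le d(\hat u,b)$. Therefore
$$d(u,\hat u)+d(\hat u,a)\le d(u,b)=d(u,a),$$
so $\hat u\in I(u,a)\cap I(u,b)$. Lemma 3(1), applied in both pairs, shows that $\hat p\in X$ and that $\hat q_i$ lies in the block of $q_i$.

The vertices $\hat p\in A_1$ and $\beta\in B_1$ are adjacent, and $\hat q_i\in R_1$ is adjacent to $\beta$. Lemma 3(5) gives $\hat q_i\sim\hat p$. Thus $(\hat p;\hat q_1,\dots,\hat q_j)$ is a star, and $d(\hat p,b)=d(p,b)-d(p,\hat p)$. Minimality forces $\hat p=p$. So $\beta\sim p$, and by (2) also $\beta\sim q_i$ for all $i$. The symmetry gives $\alpha$.

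If $q_i\not\sim q_l$ for some $i\ne l$, then $\alpha,\beta\in I(q_i,q_l)$, and Lemma 3(3) puts $q_i$ and $q_l$ in the same block. This is impossible, so $\{\beta,p,q_1,\dots,q_j\}$ is a clique of size $j+2$. ∎

**Lemma 7.** *Every block contains one of $q_1,\dots,q_j$. Hence there are at most $\omega-2$ blocks.*

*Proof.* Suppose that a block $C$ contains no $q_i$. Choose $w\in C$ closest to $p$, and let $r=d(w,p)$. Then $r\ge2$, since otherwise $w$ could be added to the star. Take $\alpha,\beta$ from Lemma 6. Lemma 3(5), applied to the edge $p\beta$ in $P_1$ and to the edge $\alpha p$ in $P_0$, gives
$$d(w,\alpha)=d(w,\beta)=d(w,p)=r .$$
We will build a larger star from $w$ and its neighbors.

*Step 1: every neighbor $u$ of $w$ with $d(u,p)=r-1$ lies in $X$ and satisfies $d(u,\alpha)=d(u,\beta)=r$.*

By the choice of $w$, we have $u\notin C$. Also $d(u,\beta)\in\{r-1,r\}$. If $d(u,\beta)=r-1$, then $u\in I(w,p)\cap I(w,\beta)$. Lemma 3(1) then gives $u\equiv_1w$, contradicting $u\notin C$. So $d(u,\beta)=r>d(u,p)$, and $u\in A_1$ by Lemma 3(5). Symmetrically, $d(u,\alpha)=r$ and $u\in B_0$.

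Fix such a neighbor $p'$. Fix also a neighbor $\beta'$ of $w$ with $d(\beta',\beta)=r-1$.

*Step 2: $\beta'\in B_1$ and $\beta'\sim p'$.*

We have $d(\beta',p)\in\{r-1,r\}$, and Step 1 excludes $r-1$. Hence $\beta'\in B_1$ by Lemma 3(5). In particular, $\beta'\ne p'$.

Suppose $\beta'\not\sim p'$. Then $w\in I(\beta',p')$ and $\beta'\in I(w,\beta)$, where $p',\beta\in B_0$. Lemma 3(2) gives $w\equiv_0\beta'$. This is impossible, because $w$ is loose and $\beta'$ is not.

*Step 3: for each $q\in\{q_1,\dots,q_j\}$, the vertex $w$ has a neighbor $q'$ in the block of $q$.*

Since $q\sim p$, we have $|d(w,q)-r|\le1$. If $d(w,q)=r-1$, then $q\in I(w,\alpha)\cap I(w,\beta)$. If $d(w,q)=r+1$, then $\alpha,\beta\in I(w,q)$. By Lemma 3(1) or 3(3), either case puts $q$ in $C$. Hence $d(w,q)=r$.

Let $q'$ be a neighbor of $w$ with $d(q',q)=r-1$. For each $c\in\{p,\alpha,\beta\}$ we have $d(q',c)\in\{r-1,r\}$. If $d(q',c)=r-1$ then $q'\in I(w,c)$, and if $d(q',c)=r$ then $q\in I(q',c)$.

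Suppose $d(q',p)=r-1$. By Step 1, $q'\in X$ and $q\in I(q',\alpha)\cap I(q',\beta)$. Lemma 3(1) gives $q\in X$, a contradiction. So $d(q',p)=r$.

Suppose next that $d(q',\beta)=r-1$. Then $q'\in B_1$ by Lemma 3(5), so $q'$ is not loose. There are two cases, and Lemma 3(1) applies in each.

- If $d(q',\alpha)=r-1$, then $q'\in I(w,\alpha)\cap I(w,\beta)$, so $q'\equiv_0w$.
- If $d(q',\alpha)=r$, then $q\in I(q',\alpha)\cap I(q',p)$ with $\alpha\in A_0$ and $p\in B_0$, so $q'\equiv_0q$.

Both cases make $q'$ loose, a contradiction. So $d(q',\beta)=r$.

It follows that $q\in I(q',p)\cap I(q',\beta)$, with $p\in A_1$ and $\beta\in B_1$. Lemma 3(1) gives $q'\equiv_1q$, as required.

*Step 4: each such $q'$ is adjacent to $p'$.*

Since $q'$ is loose, $q'\neq p'$. Suppose $q'\not\sim p'$, so that $d(q',p')=2$. By Step 2, $p'\in A_1$ and $\beta'\in B_1$ are adjacent. Lemma 3(5) then gives $d(q',\beta')=2$. Thus $w\in I(q',p')\cap I(q',\beta')$, and $w\equiv_1q'$ by Lemma 3(1). But $w$ and $q'$ lie in different blocks.

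We conclude that $(p';q_1',\dots,q_j',w)$ is a star, which contradicts the maximality of $j$. The bound on the number of blocks now follows from Lemma 6. ∎

### 4.2 Proof of Theorem 4

*Proof of Proposition 5.* Every solution of $P_i$ is a solution of $(A,B)$. So each cell of $(A,B)$ lies inside one $\equiv_0$-class and one $\equiv_1$-class.

Form a bipartite multigraph whose nodes are the $k_0+1$ classes of $\equiv_0$ and the $k_1+1$ classes of $\equiv_1$. For each of the $k$ cells of $(A,B)$, add an edge between the two classes containing it.

Two classes on opposite sides are joined exactly when they intersect. This is clear if they share a vertex outside $A\cup B$. If they share a vertex of $A\cup B$, they are $A_0\cup B_0$ and $A_1\cup B_1$, and the cell of $x$ joins them.

The components of the multigraph therefore correspond to the $\approx$-classes. By Lemma 7 there are at most $\omega-1$ of these. The number of edges is at least the number of nodes minus the number of components, so
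$$k\ge(k_0+k_1+2)-(\omega-1).\qquad∎$$

*Proof of Theorem 4.* Run $\mathrm{Closure}(\{a\},\{b\})$. If it fails, then $\mathcal H(ab)=\varnothing$ and we output nothing. Otherwise we run $\mathrm{Cover}_t$ on the result.

In each recursive call the number of cells drops by at least one. Indeed, the new cells are unions of old cells, and the cell of $x$ leaves the residue. So the recursion has depth less than $n$. A call is *terminal* if it makes no recursive call. Only terminal calls output cubes, and each outputs at most one.

First take $t=\omega-2$. To a call with $k$ cells assign the potential $\varphi=k-\omega+3$. We claim that its recursion tree contains at most $\max\{1,\varphi\}$ terminal calls, and we argue by induction on $k$.

The claim is clear for a terminal call. A nonterminal call has $\varphi\ge2$, and its children have potential at most $\varphi-1$. This settles the case of one child. If there are two children, Proposition 5 gives
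$$\varphi_0+\varphi_1\le\varphi .$$
If $\varphi_0,\varphi_1\ge1$, there are at most $\varphi_0+\varphi_1\le\varphi$ terminal calls. Otherwise one child contributes one terminal call and the other at most $\varphi-1$. This proves the claim.

The initial pair has at most $n-2$ cells. So for $t=\omega-2$ there are at most $n-\omega+1\le n-1$ terminal calls.

As $\omega$ is unknown, we try $t=0,1,2,\dots$ and abort a run as soon as it reaches its $n$th terminal call. Each run makes at most $n^2$ calls and thus takes polynomial time. The first run that is not aborted has $t\le\omega-2$, and its output is the required cover of $\mathcal H(ab)$.

Finally, since $G$ is connected, every halfspace other than $\varnothing$ and $V$ belongs to some $\mathcal H(ab)$. Take the covers for both orientations of all edges, together with the cubes $\{\varnothing\}$ and $\{V\}$. This gives at most $2m(n-1)+2\le n^3$ cubes. ∎

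## 5 Supervised learning

Let $\mathcal Q$ be the cover of $\mathcal H(G)$ from Theorem 4. Let $\mathcal F$ be the multiset of members of its cubes, where a set is counted once for each cube containing it. Then $\mathcal F$ contains every halfspace, and
$$\log|\mathcal F|\le\omega+3\log n. \tag{3}$$
Our learners work with $\mathcal F$ without writing it out.

**Theorem 8 (Poly-time PAC learning).** *Geodesic halfspaces are PAC learnable in polynomial time from*
$$O\Big(\frac{\omega+\log n+\log(1/\delta)}{\varepsilon}\Big)\quad\text{and}\quad O\Big(\frac{\omega+\log n+\log(1/\delta)}{\varepsilon^2}\Big)$$
*samples in the realizable and agnostic settings, respectively.*

*Proof.* Within one cube, the number of sample errors is a constant plus one term for each cell. That term depends only on whether the cell is flipped. So we can minimize the error cell by cell, as Bressan et al. (2025) do in the monophonic case. Taking the best result over $\mathcal Q$ gives an empirical risk minimizer over $\mathcal F$ in polynomial time.

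We now use the standard bounds for finite classes (Shalev-Shwartz and Ben-David, 2014, Corollaries 2.3 and 4.6). In the realizable case, $\lceil\ln(|\mathcal F|/\delta)/\varepsilon\rceil$ samples give error at most $\varepsilon$ with probability at least $1-\delta$. In general, $\lceil2\ln(2|\mathcal F|/\delta)/\varepsilon^2\rceil$ samples give, with the same probability, error at most $\varepsilon$ above that of the best member of $\mathcal F$. That member is at least as good as the best halfspace. The theorem follows from (3). ∎

## 6 Online learning of geodesic halfspaces

We now turn to the question raised in the introduction.

**Theorem 9 (Poly-time online learning).** *There are polynomial-time learners with the following guarantees on every graph.*

1. *A deterministic online learner makes at most $\omega+3\log n$ mistakes on realizable sequences.*
2. *A deterministic self-directed learner makes at most $\omega+\log n$ mistakes on realizable labelings.*
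3. *On any sequence on which some halfspace makes $M^*$ errors, a deterministic online learner makes at most $2.41\,(M^*+\omega+3\log n)$ mistakes.*
4. *On any fixed sequence of known length $T$, a randomized online learner has expected regret $O\big(\sqrt{T(\omega+\log n)}\big)$ with respect to $\mathcal H(G)$.*

Part (3) improves the bound $4M^*+3(h(G)+1)^4\ln n$ of Sokolov et al. (2025). All four parts rest on the fact that votes over $\mathcal F$ can be counted efficiently. We use the convention $0^0=1$.

**Lemma 10.** *Given a labeled sequence and a rational $\theta\in[0,1]$, give each $S\in\mathcal F$ the weight $\theta^{e(S)}$, where $e(S)$ is its number of errors. For any vertex $v$ and label $y$, the total weight of the sets with $S(v)=y$ can be computed in polynomial time.*

*Proof.* Let $g_u(z)=\theta^{\ell}$, where $\ell$ counts the occurrences of $u$ with a label different from $z$. Then reset $g_v(1-y)=0$. A cube with base $S_0$ and cells $C_1,\dots,C_k$ contributes
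$$\prod_{u\notin C_1\cup\dots\cup C_k}g_u(S_0(u))\;\cdot\;\prod_{i=1}^k\Big(\prod_{u\in C_i}g_u(S_0(u))+\prod_{u\in C_i}g_u(1-S_0(u))\Big).$$
Sum these contributions over $\mathcal Q$. ∎

*Proof of Theorem 9.* (1) Predict by majority vote with $\theta=0$. This is Halving (Littlestone, 1988) on $\mathcal F$. Each mistake removes at least half of the consistent members, and the target is never removed. Now apply (3).

(2) Visit the vertices in breadth-first order. After seeing the label of the root, predict that label until a prediction is wrong. If this happens, we have made at most two mistakes, and the current vertex and its parent have different labels. So the target lies in $\mathcal H(ab)$ for a known edge $ab$. Continue with Halving on the cover of $\mathcal H(ab)$. It has at most $(n-1)2^{\omega-2}$ members, so there are at most $\omega-2+\log n$ further mistakes.

(3) Predict by weighted majority with $\theta=1/2$ (Littlestone and Warmuth, 1994). Each mistake multiplies the total weight by at most $3/4$. After $M$ mistakes we therefore have $2^{-M^*}\le(3/4)^M|\mathcal F|$. The bound follows from (3) and $1/\log(4/3)<2.41$.

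(4) Predict each label with probability proportional to its weight. For $\theta=e^{-\eta}$, the expected regret with respect to $\mathcal F$ is at most $(\ln|\mathcal F|)/\eta+\eta T/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Choose a rational $\theta$ with $\eta=\Theta\big(\sqrt{(\ln|\mathcal F|)/T}\big)$. ∎

**Lower bounds.** As a function of $\omega$ and $n$, the bound in part (1) is optimal up to a constant factor, regardless of running time.

**Proposition 11.** *For all $2\le\omega\le n$ there is an $n$-vertex graph with clique number $\omega$ and $\mathrm{vc}(G)\ge\omega$ on which every deterministic online learner can be forced to make $\Omega(\omega+\log n)$ mistakes.*

*Proof.* Attach a path with $n-\omega$ new vertices to a vertex $v$ of $K_\omega$. Any labeling of the clique extends to a halfspace by giving the path the label of $v$. So the clique is shattered, and an adversary can force $\omega$ mistakes.

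Both sides of every bridge are halfspaces too. Together with $\varnothing$ and $V$, they realize $n-\omega+2$ nested thresholds on the path from $v$. Binary search forces $\lfloor\log(n-\omega+2)\rfloor$ mistakes. The larger of the two bounds is $\Omega(\omega+\log n)$. ∎

## 7 Hardness of learning in terms of the VC-dimension

For monophonic halfspaces, Bressan et al. (2025) obtain polynomial-time learners whose bounds depend on the VC-dimension instead of the clique number. We show that this is unlikely to be possible for geodesic halfspaces.

*Randomized ETH* states that, for some $\gamma>0$, no randomized algorithm solves 3-SAT on $\nu$ variables in time $O(2^{\gamma\nu})$. Let $\mathcal G$ be the family of graphs with
$$\mathrm{vc}(G)\le3,\qquad|\mathcal H(G)|\le n,\qquad\omega\ge n/13 .$$
With unlimited time, $\log n$ mistakes suffice on $\mathcal G$. So does a number of samples independent of $n$.

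**Theorem 12 (Computational lower bound).** *Assume randomized ETH.*

1. *No deterministic polynomial-time learner, online or self-directed, has a realizable mistake bound of $o(n)$ on $\mathcal G$.*
2. *No polynomial-time realizable PAC learner uses $o(n)$ samples on $\mathcal G$ for every fixed $\varepsilon>0$ and $\delta=1/3$.*

The proof guesses the labels that the learner would need, following Blanc et al. (2025). We first encode a formula as a graph.

**Lemma 13.** *Let $\psi$ be a 3-CNF formula with $\nu$ variables, $\mu$ clauses, and at most one satisfying assignment. In polynomial time one can construct $G\in\mathcal G$ with $O(\nu+\mu)$ vertices, among them the variables of $\psi$, such that a satisfying assignment, if there is one, extends to a halfspace $H_\psi$.*

*Proof.* Write $\psi$ as a circuit of size $O(\nu+\mu)$ made of NOT gates and of AND gates with two distinct inputs. Let $K$ consist of the variables, the gates, and two further elements $\top,\bot$. Let $\mathcal T$ consist of the following triples:

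- $(\top,v,\bot)$ for every $v\in K\setminus\{\top,\bot\}$;
- $(u,\top,g)$ and $(u,\bot,g)$ for every gate $g=\neg u$;
- $(u,g,\bot)$, $(w,g,\bot)$, and $(u,g,w)$ for every gate $g=u\wedge w$;
- $(o,\top,\bot)$ for the output $o$.

Call a labeling of $K$ *valid* if it respects all these triples. Validity is preserved by complementation. If $\top$ and $\bot$ have the same label, a valid labeling is constant. If $\top$ has label 1 and $\bot$ has label 0, validity says exactly that all gates are evaluated correctly and the output is 1.

To construct $G$, make $K$ a clique. For each $\tau=(u,v,w)\in\mathcal T$, add a path $L_\tau=(u_\tau,v_\tau,w_\tau)$ of new *copies*, and join each copy to its original. Since $|\mathcal T|\le4|K|$, we have $n=|K|+3|\mathcal T|\le13|K|\le13\omega$.

*Valid labelings give halfspaces.* Give each copy the label of its original. The shortest paths that have interior vertices are of the following types.

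- From $y_\tau$ to $z\in K\setminus\{y\}$, the distance is 2. The middle vertex is $y$ or $z_\tau$.
- From $y_\tau$ to $y_\sigma$ with $\sigma\ne\tau$, the distance is 2. The middle vertex is $y$.
- From $y_\tau$ to $z_\sigma$ with $\sigma\ne\tau$ and $y\ne z$, the distance is 3. The interior is $(y,z)$, $(z_\tau,z)$, or $(y,y_\sigma)$.
- Between the two ends of $L_\tau$, the only shortest path is $L_\tau$.

In the first three types, every interior vertex has the same label as one of the ends. The fourth type is covered by validity. So the extended labeling is a halfspace. In particular, a satisfying assignment gives a halfspace $H_\psi$.

*There are few other halfspaces.* Let $H$ be a halfspace, and suppose first that $K$ meets both its sides. For a copy $y_\tau$, choose $z\in K$ on the side opposite to $y$. Since $y\in I(y_\tau,z)$, the copy is on the same side as $y$. Since $v_\tau\in I(u_\tau,w_\tau)$ for each $\tau=(u,v,w)$, the labeling of $K$ is valid. Hence $H$ is $H_\psi$ or its complement.

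Otherwise, after complementing, assume $H\cap K=\varnothing$. If $H\ne\varnothing$, it is connected and thus lies in one path $L_\tau$. If $y_\tau\in H$ had a neighbor $z_\tau\notin H$, then $y_\tau\in I(y,z_\tau)$ would contradict the convexity of $V\setminus H$. So $H=L_\tau$.

Up to complementation, every halfspace is therefore $\varnothing$, $H_\psi$, or one of the disjoint sets $L_\tau$. This gives $|\mathcal H(G)|\le2(|\mathcal T|+2)\le n$. It also gives at most $2(s+2)$ traces on any $s$ vertices. For $s=4$ this is less than $2^s$, so $\mathrm{vc}(G)\le3$. ∎

*Proof of Theorem 12.* We use two known results.

- *Isolation* (Calabro et al., 2008). Suppose that for every $\gamma>0$, 3-CNF formulas with at most one satisfying assignment can be solved in randomized time $O(2^{\gamma\nu})$. Then the same holds for all 3-CNF formulas.
- *Sparsification* (Impagliazzo et al., 2001). For every $\gamma>0$ there is a constant $c$ with the following property. In time $2^{\gamma\nu}\mathrm{poly}(\nu)$, a 3-CNF formula can be written as a disjunction of at most $2^{\gamma\nu}$ 3-CNF formulas on the same variables, each with at most $c\nu$ clauses.

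Sparsification preserves the property of having at most one satisfying assignment. It therefore suffices to do the following for every fixed $c$ and $\gamma>0$: given a formula $\psi$ with this property and at most $c\nu$ clauses, find its satisfying assignment, if there is one, in randomized time $O(2^{\gamma\nu})$.

Construct $G$ by Lemma 13, so that $\nu\le n=O(\nu)$. Fix $\rho\in(0,1/2)$, and let $\mathrm{Ent}$ denote binary entropy. Every simulation below is cut off at the learner's time bound, and every candidate assignment is checked against $\psi$.

(1) An online learner is a self-directed learner that uses a fixed order, so we consider a self-directed learner. For large $n$ it makes at most $\rho n$ mistakes. For each set of at most $\rho n$ rounds, simulate the learner with labels that contradict its predictions in exactly those rounds. Each completed simulation yields a labeling of $V$. If $\psi$ is satisfiable, one simulation is the true run on $H_\psi$. The total time is $2^{\mathrm{Ent}(\rho)n}\mathrm{poly}(n)$.

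(2) Take $\varepsilon=\rho$ and the uniform distribution on $V$. For large $n$ the learner uses at most $\rho n$ examples. Draw the sample vertices and run the learner on every labeling of them. For each output, test all sets within Hamming distance $\rho n$ of it. If $\psi$ is satisfiable, the run with the correct labels leads to $H_\psi$ with probability at least $2/3$. The total time is $2^{(\rho+\mathrm{Ent}(\rho))n}\mathrm{poly}(n)$.

In both cases, a small enough $\rho$ gives running time $O(2^{\gamma\nu})$. This contradicts randomized ETH. ∎
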